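# Phase retrieval and spectral factorization for the covariation of stable moving average random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the kernel of an α-stable moving average random field, $1<\alpha<2$, is contained in its covariation function. Unlike a covariance, the covariation can retain the phase. Within a class of causal kernels whose dominant singularity lies at the origin, it determines the kernel up to sign, with no minimum phase assumption. Among the step kernels on a given finite grid, it determines almost every one up to sign, with no symmetry assumption. We also show that every covariance function with a spectral density, and some with a singular spectrum, is the covariation function of a moving average. Its canonical kernel depends on the spectrum in a locally Lipschitz way for the Hellinger distance. On the other hand, two symmetric compactly supported $C^k$ kernels can have the same covariation without agreeing up to sign, which is impossible in the Gaussian case. On compact identifiable classes, we obtain a strongly consistent estimator for known α and unknown constant skewness.

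*Keywords:* Covariation, moving average, random field, phase retrieval, spectral factorization, stable distribution

*2020 MSC:* 60G52, 60G60, 62M40, 42A85

## 1. Introduction

Fix $1<\alpha<2$, a real kernel $f\in L^\alpha(\mathbb R^d)$ and an α-stable random measure $M$ with Lebesgue control measure and constant skewness intensity $\beta$. We consider the moving average

$$X(t)=\int_{\mathbb R^d}f(t-x)M(dx),\quad t\in\mathbb R^d. \tag{1}$$

Put $\rho=\alpha-1\in(0,1)$, $\alpha'=\alpha/\rho$ and $Ja=|a|^\rho\operatorname{sign}(a)$. Then $Jf\in L^{\alpha'}$, and the covariation function of $X$ is

$$\kappa_f(h)=[X(h),X(0)]_\alpha=\int_{\mathbb R^d}f(x+h)\,Jf(x)\,dx, \tag{2}$$

see Samorodnitsky and Taqqu (1994, Chapters 2 and 3). This paper is about solving (2) for $f$.

For $\alpha=2$, equation (2) reads $\hat\kappa=|\hat f|^2$. A solution exists exactly when $\kappa$ is a covariance with a spectral density, and $\hat f=\sqrt{\hat\kappa}$ is a canonical one. The phase of $\hat f$ is lost, but a symmetric kernel with compact support is still determined up to sign, because $\hat f$ is real on $\mathbb R^d$ and entire.

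For $\alpha<2$, the closest earlier result is due to Karcher and Spodarev (2011), who solve (2) recursively for symmetric step functions on a finite grid. Spectral methods see only $|\hat f|$. They therefore assume that $f$ is of positive type (Kampf et al., 2021) or, for noise with finite variance, of minimum phase (Brockwell et al., 2013). The *whole law* of a non-Gaussian stable moving average does contain the phase, see Rosiński (1994) and Gouriéroux and Zakoïan (2015). Methods that exploit this use more than (2), such as joint characteristic functions (Ljungdahl and Podolskij, 2022) or covariations with linear combinations of many observations (Ma and Nikias, 1995). A relative with finite moments is the method of Giannakis and Mendel (1989), which combines the covariance with a slice of a higher cumulant.

We prove four results on (2) itself, for every $\alpha\in(1,2)$ and every $d$.

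* Among causal kernels which satisfy the regularity conditions (A) and (B) below, the covariation determines the kernel up to sign (Theorem 1). For $d=1$, this class contains all absolutely continuous, piecewise monotone kernels on $[0,\infty)$ with $f(0)\neq0$. Uniqueness also holds among all causal CARMA kernels.
* Among the step kernels on a given finite grid, almost every kernel is determined up to sign (Theorem 2).
* The square root $\sqrt{\hat\kappa}$ has an α-stable counterpart. We characterize the spectral measures for which it exists, and prove that it is unique and stable (Theorem 3).
* Symmetry and compact support do not suffice for uniqueness, even for $C^k$ kernels (Theorem 4). So the step function hypothesis of Karcher and Spodarev (2011) cannot simply be removed.

Theorems 1, 2 and 4 are all false for $\alpha=2$. In Section 2.5, we turn uniqueness into a consistent estimator.

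## 2. Retrieval of the kernel function from the covariation

Throughout, $\hat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$. For two kernels $f$ and $g$, we write $u=Jf$ and $v=Jg$.

### 2.1. Causal kernels

A kernel is *causal* if it vanishes outside $[0,\infty)^d$. For $w=f$ or $w=Jf$, the Laplace transform $\mathcal Lw(z)=\int e^{-\sum z_jt_j}w(t)dt$ is then holomorphic where all $\operatorname{Re}z_j>0$. We use multi-index notation and the following conditions.

**(A)** There are $c\ne0$ and $\gamma\in[0,\infty)^d$ such that $f(t)=(c+o(1))\,t^\gamma$ as $t\to0$ in $(0,\infty)^d$.

**(B)** There are $R,N\in\mathbb N$ such that, for $w=f$ and $w=Jf$, the function $\mathcal Lw$ extends continuously to $\Omega=\{z:\operatorname{Re}z_j\ge0,\ |z_j|>R\text{ for all }j\}$, and

$$|z_1\cdots z_d|^{-N}\le|\mathcal Lw(z)|\le|z_1\cdots z_d|^{N},\quad z\in\Omega .$$

Condition (B) concerns high frequencies only. For $d=1$, it allows any finite number of zeros in the right half-plane.

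**Proposition 1.** *A causal kernel $f\in L^\alpha$ satisfies (A) and (B) in each of the following cases.*

*(a) $d=1$, $f(0)\ne0$, and $f$, $Jf$ are absolutely continuous on $[0,\infty)$ with integrable derivatives.*

*(b) $d\geq1$, $f(0)\ne0$, and the derivatives $\partial^ef$, $\partial^eJf$, $e\in\{0,1\}^d$, are continuous and integrable on $[0,\infty)^d$.*

*(c) $d=1$ and $f(t)=t^\gamma b(t)$, where $\gamma\ge0$, $b(0)\neq 0$, and $b$, $Jb$ are restrictions of Schwartz functions to $[0,\infty)$.*

*Proof.* Let $w$ be $f$ or $Jf$. The Laplace transform of an integrable function tends to zero at infinity in the product of the closed right half-planes. Case (a) therefore follows from $z\mathcal Lw(z)=w(0)+\mathcal L(w')(z)$.

In case (b), integrate by parts in each variable. This writes $\prod_j(1+z_j)\,\mathcal Lw(z)$ as $w(0)$ plus Laplace transforms of integrable functions on the faces of the orthant of positive dimension. Hence it tends to $w(0)\ne0$ as $\min_j|z_j|\to\infty$.

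In case (c), write $b(t)=e^{-t}P(t)+r(t)$, where $P$ is a polynomial and $r$ vanishes to high order at $0$. Repeated integration by parts in the term with $r$ gives $\mathcal Lf(z)=b(0)\Gamma(\gamma+1)(1+z)^{-\gamma-1}+O(|z|^{-\gamma-2})$. The same applies to $Jf=t^{\rho\gamma}Jb$. □

In case (a), the condition on $Jf$ is automatic if $f$ has finitely many intervals of monotonicity.

**Theorem 1.** *Let $f,g\in L^\alpha(\mathbb R^d)$ be non-zero causal kernels. Assume that both satisfy (A) and (B), or that $d=1$ and both have rational Laplace transforms. If $\kappa_f=\kappa_g$, then $g=\pm f$ almost everywhere.*

*Proof.* We first show that the quotient $\mathcal Lg/\mathcal Lf$ is holomorphic at infinity. Then we use the non-linearity of $J$ near $t=0$ to show that it is constant.

**Step 1.** We claim that there are $\ell\in\mathbb Z^d$ and a function $m$, holomorphic near $0\in\mathbb C^d$ with $m(0)\ne0$, such that

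$$\mathcal Lg(z)=z^{-\ell}m(1/z)\,\mathcal Lf(z),\qquad \mathcal Lu(z)=(-z)^{-\ell}m(-1/z)\,\mathcal Lv(z) \tag{3}$$

whenever all $\operatorname{Re}z_j$ are large. Here $1/z$ is taken componentwise.

Assume (B), with the same $R$ and $N$ for both kernels. Multiply $f$ and $u$ by $e^{-\varepsilon\sum t_j}$. By Hölder's inequality, the cross-correlation of the damped functions tends to $\kappa_f$ uniformly as $\varepsilon\downarrow0$. By (B), its Fourier transform tends to $\mathcal Lf(i\xi)\mathcal Lu(-i\xi)$ locally uniformly on $\{\min_j|\xi_j|>R\}$. The same holds for $g$, so

$$\mathcal Lf(i\xi)\,\mathcal Lu(-i\xi)=\mathcal Lg(i\xi)\,\mathcal Lv(-i\xi),\qquad \min_j|\xi_j|>R. \tag{4}$$

Define $q(z)=\mathcal Lg(z)/\mathcal Lf(z)$ on $\Omega$ and $q(z)=\mathcal Lu(-z)/\mathcal Lv(-z)$ on $-\Omega$. By (4), the two definitions agree on $\Omega\cap(-\Omega)$. Set

$$\Phi_\pm(\zeta)=(\zeta_1\cdots\zeta_d)^{2N+1}q(1/\zeta)^{\pm1},$$

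and $\Phi_\pm(\zeta)=0$ if some $\zeta_j=0$. Inside the polydisc $\{\max_j|\zeta_j|<1/R\}$, consider the wedges $\{\text{all }\operatorname{Re}\zeta_j\ge0\}$ and $\{\text{all }\operatorname{Re}\zeta_j\le0\}$. By (B), both functions $\Phi_\pm$ are continuous on the union of these wedges and holomorphic in the interior of each.

The edge-of-the-wedge theorem states that such a function extends holomorphically to a neighbourhood of each point of the common edge, see Rudin (1971). For $d=1$, this is Morera's theorem. Thus $\Phi_+$ and $\Phi_-$ are holomorphic near $0$, and their product is a monomial. Convergent power series form a unique factorization domain, so $\Phi_+$ is a monomial times a function which does not vanish at $0$. This gives (3).

In the rational case, $f$ and $g$ are exponentially decaying exponential polynomials. Hence (A) holds, $u$ and $v$ are integrable, and (4) holds for all $\xi$. Write $\mathcal Lg/\mathcal Lf=P/Q$ with polynomials $P$, $Q$. The function $Q(-z)\mathcal Lu(z)-P(-z)\mathcal Lv(z)$ is holomorphic in the right half-plane, continuous on its closure and zero on the imaginary axis. So it vanishes identically, and (3) follows again.

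**Step 2.** Let $(c,\gamma)$ and $(c',\gamma')$ be the constants in (A) for $f$ and $g$. Take $z_j=s^{a_j}$ with $a_j>0$ and let $s\to\infty$. The complement of any neighbourhood of $t=0$ contributes less than every power of $1/s$ to the Laplace integral. Therefore

$$\mathcal Lf(z)\sim c\prod_j\Gamma(\gamma_j+1)z_j^{-\gamma_j-1},$$

and likewise for $g$, $u$ and $v$. Since the $a_j$ are arbitrary, the two equations in (3) give $\ell=\gamma'-\gamma$ and $\ell=\rho(\gamma-\gamma')$. Hence $\ell=0$ and $\gamma=\gamma'$.

They also give $c'/c=m(0)=J(c/c')$, so $c'=\pm c$. After changing the sign of $g$ if necessary and dividing both kernels by $c$, we may assume that $c=c'=m(0)=1$.

**Step 3.** Suppose that $m$ is not constant. Write $m(\zeta)=1+\sum_{|k|\ge n}m_k\zeta^k$, where $n\ge1$ and $m_k\ne0$ for some $k$ with $|k|=n$. Then

$$1/m(-\zeta)=1-(-1)^n\sum_{|k|=n}m_k\zeta^k+O(|\zeta|^{n+1}).$$

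Let $I^k$ denote $k_j$-fold integration from $0$ in the variable $t_j$, for each $j$. It multiplies Laplace transforms by $z^{-k}$, and its norm on $L^1([0,\infty)^d,e^{-s\sum t_j}dt)$ is at most $s^{-|k|}$. The coefficients $m_k$ grow at most geometrically. Taking $s$ large, we obtain from (3)

$$g=f+\sum_{|k|\ge n}m_kI^kf\quad\text{a.e.}$$

We have $I^kt^\gamma=t^{\gamma+k}/[\gamma]_k$, where $[\gamma]_k=\prod_{j}\prod_{i=1}^{k_j}(\gamma_j+i)\geq1$. The operator $I^k$ is positive, and $I^kf(t)$ involves only values of $f$ in the box $(0,t]$. So (A) gives $I^kf(t)=(1+o(1))\,t^{\gamma+k}/[\gamma]_k$, uniformly in $k$. The same argument applies to $\mathcal Lv(z)=\mathcal Lu(z)/m(-1/z)$. As $t\to0$ outside a null set, we find

$$\frac{g(t)}{f(t)}=1+\sum_{|k|=n}\frac{m_kt^k}{[\gamma]_k}+o(|t|^n),\qquad \frac{v(t)}{u(t)}=1-(-1)^n\sum_{|k|=n}\frac{m_kt^k}{[\rho\gamma]_k}+o(|t|^n).$$

But $v/u=(g/f)^\rho$ near $0$. Comparing the homogeneous terms of degree $n$ yields

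$$m_k\left(\frac{\rho}{[\gamma]_k}+\frac{(-1)^n}{[\rho\gamma]_k}\right)=0,\qquad|k|=n. \tag{5}$$

Since $\rho<1$ and $[\rho\gamma]_k\le[\gamma]_k$, the bracket never vanishes. This contradicts the choice of $n$. Hence $m=1$ and $g=f$. □

**Remark 1.** (a) For $\alpha=2$, the bracket in (5) vanishes when $n$ is odd. This leaves room for the all-pass factors $(z-a)/(z+a)$. For example, $e^{-t}$ and $(1-2t)e^{-t}$ on $[0,\infty)$ have the same covariance.

(b) Condition (A) alone is not enough. The kernels $2^{1/\alpha}\mathbb 1_{[0,1)}$ and $-\mathbb 1_{[0,1)}+\sum_{j\ge1}2^{-j/\alpha}\mathbb 1_{[j,j+1)}$ have the same covariation function. It is linear between integers, equals $2$ at lag $0$, and vanishes at all other integer lags because $\sum_{j\geq1}2^{-j}=1$.

### 2.2. Step kernels without symmetry

Step kernels need not satisfy (B), but they can be treated by algebra. For $n\ge2$, let $\mathcal S_n\cong\mathbb R^{n^d}$ be the space of kernels which vanish outside $[0,n)^d$ and are constant on each cube $i+[0,1)^d$, $i\in\mathbb Z^d$. As is customary in phase retrieval (see Bendory et al. (2017)), we describe competing solutions by an exchange of zeros.

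**Theorem 2.** *There is a closed Lebesgue null set $\mathcal N\subset\mathcal S_n$ with the following property. If $f\in\mathcal S_n\setminus\mathcal N$, $g\in\mathcal S_n$ and $\kappa_f=\kappa_g$ on $\mathbb Z^d$, then $g=\pm f$.*

*Proof.* Put $\pi(i)=i_1+ni_2+\dots+n^{d-1}i_d$ and $r=n^d-1$. The map $\pi$ numbers the cubes from $0$ to $r$. Let $f_k$ be the value of $f$ on cube number $k$, and set

$$F(z)=\sum_{k=0}^rf_kz^k,\qquad U(z)=\sum_{k=0}^r(Jf_k)z^{r-k}.$$

Define $G$ and $V$ from $g$ in the same way. Since $F(z)U(z)=\sum_{h\in\mathbb Z^d}\kappa_f(h)z^{r+\pi(h)}$, we have $FU=GV$.

Assume that all $f_k\ne0$. The extreme coefficients give $f_0Jf_r=g_0Jg_r$ and $f_rJf_0=g_rJg_0$. Taking logarithms of absolute values gives a linear system with determinant $1-\rho^2\ne0$. Thus $(g_0,g_r)=\pm(f_0,f_r)$, and we may assume that the sign is $+$. Then $F$ and $G$ have the same degree, the same leading coefficient and the same product of zeros.

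Let $a_1,\dots,a_r$ and $b_1,\dots,b_r$ be the zeros of $F$ and $U$. They are all non-zero. If $G\ne F$, the zeros of $G$ arise from those of $F$ by replacing some $a_i$ by equally many $b_j$ with the same product. Hence

$$\Delta(f):=\prod_{\substack{A,B\subset\{1,\dots,r\}\\|A|=|B|\ge1}}\Big(\prod_{i\in A}a_i-\prod_{j\in B}b_j\Big)=0 .$$

This expression is symmetric in the $a_i$ and in the $b_j$. So it is a polynomial in the ratios $f_k/f_r$ and $Jf_k/Jf_0$, and it is real analytic on each open orthant of $\mathcal S_n$.

If $|f_0|$ is large compared with the other values, then all $|a_i|>1$ and all $|b_j|<1$, so $\Delta(f)\ne0$. Thus $\Delta$ does not vanish identically on any orthant. Let $\mathcal N$ be the union of its zero set and the coordinate hyperplanes. □

### 2.3. Positive definite covariation functions

Positive definiteness of $\kappa$ is the condition under which Karcher et al. (2013) obtain a unique covariation orthogonal predictor. Sub-Gaussian fields realize every covariance as a covariation, but they are not ergodic. We now look for a moving average.

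In this subsection, functions are real and symmetric, and measures are non-negative and symmetric. We write $\langle\varphi,w\rangle=\int\varphi w\,dx$. For a tempered measure $\nu$, the distribution $\hat\nu$ is given by $\langle\varphi,\hat\nu\rangle=\int\hat\varphi\,d\nu$. Let $\mathcal P$ be the cone of Schwartz functions $\varphi$ with $\hat\varphi\ge0$. For finite measures, $\|\cdot\|$ is the total variation norm, and the Hellinger distance is defined by

$$d_H(\mu,\mu')^2=\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2\le\|\mu-\mu'\|.$$

**Definition.** A kernel $f\in L^\alpha$ is an *α-root* of a finite measure $\mu$ if $Jf=\hat\nu$ for a tempered measure $\nu$, and there are $\varphi_n\in\mathcal P$ with $\|\varphi_n-f\|_\alpha\to0$ and $\|\hat\varphi_n\nu-\mu\|\to0$.

This expresses the factorization $\mu=\hat f\,\nu$ with two non-negative factors. The approximation is needed because $\nu$ may be singular. For an α-root,

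$$\kappa_f(h)=\lim_n\int e^{i\langle\xi,h\rangle}\hat\varphi_n(\xi)\,\nu(d\xi)=\hat\mu(h),$$

and in particular $\|f\|_\alpha^\alpha=\|\mu\|$.

**Theorem 3.** *(a) A finite measure $\mu$ has an α-root if and only if $\mu\ll\nu_0$ for some tempered measure $\nu_0$ with $\hat\nu_0\in L^{\alpha'}$.*

*(b) The α-root is unique. More precisely, if $f$ and $g$ are α-roots of $\mu$ and $\mu'$, then*

$$\|f-g\|_\alpha^2\le\frac{\big(\|\mu\|^{1/\alpha}+\|\mu'\|^{1/\alpha}\big)^{2-\alpha}}{\alpha-1}\,d_H(\mu,\mu')^2. \tag{6}$$

The logarithmic functional in the proof is borrowed from the factorization theorem of Lozanovskiĭ (1969), as treated by Gillespie (1981) and Odell and Schlumprecht (1994). That theorem concerns Banach lattices and does not apply here, since the Fourier image of $L^\alpha$ is not a lattice.

*Proof.* We use the following form of Scheffé's lemma.

(S) *If $\lambda_n\ge p_n\mu$ with $p_n\ge0$, $p_n\to1$ in $\mu$-measure and $\|\lambda_n\|\to\|\mu\|$, then $\|\lambda_n-\mu\|\to0$.*

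Indeed, $\min(p_n,1)\mu$ lies below both measures, and its mass tends to $\|\mu\|$.

**Step 1: stability.** For $\varphi,\psi\in\mathcal P$ and tempered measures $\nu,\omega$, expanding the squares gives

$$\langle\varphi-\psi,\hat\nu-\hat\omega\rangle+d_H(\hat\varphi\omega,\hat\psi\nu)^2=d_H(\hat\varphi\nu,\hat\psi\omega)^2. \tag{7}$$

Applied to the approximating sequences of $f$ and $g$, this yields $\langle f-g,Jf-Jg\rangle\le d_H(\mu,\mu')^2$. For real $a\neq b$, we have $(a-b)(Ja-Jb)\ge\rho|a-b|^2(|a|+|b|)^{\alpha-2}$. Hölder's inequality then gives

$$\rho\|f-g\|_\alpha^2\le(\|f\|_\alpha+\|g\|_\alpha)^{2-\alpha}\langle f-g,Jf-Jg\rangle,$$

which proves (b). Necessity in (a) follows by taking $\nu_0=\nu$.

**Step 2: existence when $\mu$ has compact support and $\mu\le C\nu_0$.** On $\mathcal P$, consider the convex functional

$$E(\varphi)=\frac1\alpha\|\varphi\|_\alpha^\alpha-\int\log\hat\varphi\,d\mu. \tag{8}$$

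It is finite for Gaussian $\varphi$. Moreover, $\int\log\hat\varphi\,d\mu\le C\int\hat\varphi\,d\nu_0\le C\|\hat\nu_0\|_{\alpha'}\|\varphi\|_\alpha$. So $\inf E$ is finite, and a minimizing sequence $(\varphi_n)$ is bounded in $L^\alpha$.

As $n,k\to\infty$, the gap $\frac12E(\varphi_n)+\frac12E(\varphi_k)-E(\frac{\varphi_n+\varphi_k}2)$ tends to zero. It is the sum of the non-negative gap of the norm term and of

$$\int\log\cosh\Big(\tfrac12\log\hat\varphi_n-\tfrac12\log\hat\varphi_k\Big)d\mu\ \ge 0 .$$

By uniform convexity, $\varphi_n$ converges in $L^\alpha$ to some $f$. Also, $\log\hat\varphi_n$ is Cauchy in $\mu$-measure, so $\hat\varphi_n\to F$ in $\mu$-measure with $0<F<\infty$.

Let $\psi\in\mathcal P$ and $s>0$. We have $\liminf_n\,(E(\varphi_n+s\psi)-E(\varphi_n))\ge0$, so Fatou's lemma gives

$$\int\log(1+s\hat\psi/F)\,d\mu\le\frac1\alpha\big(\|f+s\psi\|_\alpha^\alpha-\|f\|_\alpha^\alpha\big).$$

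Dividing by $s$ and letting $s\downarrow0$, we get $\int\hat\psi F^{-1}d\mu\le\langle\psi,Jf\rangle$. In particular, $F^{-1}\mu$ is finite. By the Bochner–Schwartz theorem, $Jf=\hat\nu$ for a tempered measure $\nu\ge F^{-1}\mu$.

Comparing $E(s\varphi_n)$ with $E(\varphi_n)$ gives $(s^\alpha-1)\|f\|_\alpha^\alpha\ge\alpha\|\mu\|\log s$ for all $s>0$. Hence $\|f\|_\alpha^\alpha=\|\mu\|$. Now $\hat\varphi_n\nu\ge(\hat\varphi_n/F)\mu$ and $\|\hat\varphi_n\nu\|=\langle\varphi_n,Jf\rangle\to\|\mu\|$. By (S), $f$ is an α-root of $\mu$.

**Step 3: existence in general.** Let $\mu_k$ be the restriction of $\mu$ to $\{|\xi|\le k,\ d\mu/d\nu_0\le k\}$. Let $f_k$ be its α-root, with $Jf_k=\hat\nu_k$. Since $\|\mu_k-\mu\|\to0$, inequality (6) shows that $f_k$ converges in $L^\alpha$ to some $f$. Then $Jf_k\to Jf$ in $L^{\alpha'}$. Therefore $Jf=\hat\nu$ for a tempered measure $\nu$, and $\nu_k\to\nu$ vaguely.

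Choose $\varphi_k\in\mathcal P$ with $\|\varphi_k-f_k\|_\alpha+\|\hat\varphi_k\nu_k-\mu_k\|\le1/k$. Let $p_{kl}$ be the density of the absolutely continuous part of $\hat\varphi_k\nu_l$ with respect to $\mu$, and let $k,l\to\infty$. Then $p_{kl}p_{lk}=p_{kk}p_{ll}\to1$ in $\mu$-measure. By (7), $d_H(\hat\varphi_k\nu_l,\hat\varphi_l\nu_k)\to0$, so $\sqrt{p_{kl}}-\sqrt{p_{lk}}\to0$ in $L^2(\mu)$. Together, these facts give $p_{kl}\to1$ in $\mu$-measure.

Furthermore, $\|\hat\varphi_k\nu_l\|=\langle\varphi_k,Jf_l\rangle\to\|f\|^\alpha_\alpha=\|\mu\|$. By (S), $\|\hat\varphi_k\nu_l-\mu\|\to0$. The total variation is lower semicontinuous under vague convergence, so letting $l\to\infty$ first gives $\|\hat\varphi_k\nu-\mu\|\to0$. □

**Corollary 1.** *A continuous positive definite function $\kappa:\mathbb R^d\to\mathbb R$ is the covariation function of a field (1) with a symmetric kernel in each of the following cases:*

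*(a) $\kappa$ has a spectral density;*

*(b) $\kappa\in L^{\alpha'}$;*

*(c) $d\ge2$, $\alpha<2d/(d+1)$, and $\kappa$ is isotropic and vanishes at infinity.*

*Proof.* Write $\kappa=\hat\mu$. In (a), let $\nu_0$ be a Gaussian measure, and in (b), let $\nu_0=\mu$.

In (c), $\mu=\int_{(0,\infty)}\sigma_r\,\tau(dr)$, where $\sigma_r$ is the uniform distribution on the sphere of radius $r$ and $\tau$ is finite. We have $\hat\sigma_1(h)=O(|h|^{-(d-1)/2})$ and $\alpha'>2d/(d-1)$. Hence $\|\hat\sigma_r\|_{\alpha'}=Cr^{-d/\alpha'}$ with $C<\infty$, and we can take $\nu_0=\int\min(1,r^d)\,\sigma_r\,\tau(dr)$. □

**Remark 2.** (a) Every $\kappa_f$ vanishes at infinity, being a convolution of functions in $L^\alpha$ and $L^{\alpha'}$. So for $\alpha<2d/(d+1)$, case (c) characterizes the isotropic covariances which are covariation functions of moving averages. For $d=3$ and $\alpha<3/2$, they include $\sin|h|/|h|$, whose spectrum is a sphere. No Gaussian moving average has this covariance.

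(b) Let $f\in L^1\cap L^\alpha$ with $\hat f\ge0$ and $Jf=\hat\nu$. Then $f$ is the α-root of $\hat f\nu$. To see this, multiply and convolve $f$ with Gaussians to get $\varphi_n\in\mathcal P$ with $\varphi_n\to f$ in $L^1\cap L^\alpha$. By Lévy's continuity theorem, $\hat\varphi_n\nu$ converges weakly. The limit is $\hat f\nu$ because $\hat\varphi_n\to\hat f$ uniformly, and (S) applies. Thus (6) covers, for example, the kernels $\exp(-|x|^\theta)$ with $0<\theta\le2$ and $(1+|x|^2)^{-\theta}$ with $\theta>d/2$.

### 2.4. Symmetric kernels with compact support

**Theorem 4.** *For all $\alpha\in(1,2)$ and $d,k\in\mathbb N$, there are symmetric compactly supported kernels $f,g\in C^k(\mathbb R^d)$ such that $|f|=|g|$ and $\kappa_f=\kappa_g$, but $g\ne\pm f$. If $M$ is symmetric, the two fields (1) have different laws.*

The kernels are built from compactly supported solutions of two equations which differ only in a sign. The first solution is a power of the cosine, like the compactons of Rosenau and Hyman (1993). For the support of the second, we use an energy method in the spirit of Bernis (1984).

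**Lemma 1.** *Let $p\ge2$ be even, $\gamma=2p/(2-\alpha)$ and*

$$T=\prod_{j=0}^{p-1}\Big(\frac{d^2}{dx^2}+(\gamma-2j)^2\Big).$$

*There are non-zero compactly supported $\phi,\psi\in C^{2p}(\mathbb R)$, with $\phi$ symmetric, such that $T\phi=J\phi$ and $T\psi=-J\psi$.*

*Proof.* **Step 1: the function $\phi$.** On $(-\pi/2,\pi/2)$, we have $(\cos^s)''+s^2\cos^s=s(s-1)\cos^{s-2}$. Since $\gamma-2p=\rho\gamma>0$, it follows that $T\cos^\gamma=K\cos^{\rho\gamma}$ with $K=\gamma(\gamma-1)\cdots(\gamma-2p+1)>0$. Put $\phi=K^{-1/(2-\alpha)}\cos^\gamma$ on this interval and $\phi=0$ elsewhere. Then $\phi\in C^{2p}$ and $T\phi=J\phi$.

**Step 2: existence of $\psi$.** The symbol $P(\xi)=\prod_j((\gamma-2j)^2-\xi^2)$ of $T$ has leading term $\xi^{2p}$. It has simple real zeros, so $\min P<0$. For real $w\in H^p\cap L^\alpha$, where $H^p$ is the $L^2$-Sobolev space, let

$$Q(w)=\frac1{2\pi}\int P|\hat w|^2d\xi,\qquad\lambda=\inf\{Q(w):\|w\|_\alpha=1\}<0.$$

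For large $C$, we have $P\ge\frac12(1+\xi^2)^p-C\mathbb 1_{[-C,C]}$. The Hausdorff–Young inequality then gives $Q(w)\ge\frac12\|w\|_{H^p}^2-C'\|w\|_\alpha^2$. So $\lambda$ is finite, and a minimizing sequence $(w_n)$ is bounded in $H^p$.

Since $Q(w_n)\ge(\min P)\|w_n\|_2^2\ge(\min P)\|w_n\|_\infty^{2-\alpha}$, the norms $\|w_n\|_\infty$ stay away from zero. After translations, a subsequence converges weakly in $H^p$ and locally uniformly to some $\psi\ne0$. Put $\theta=\|\psi\|_\alpha^\alpha\in(0,1]$.

The lemma of Brezis and Lieb (1983) for bounded, a.e. convergent sequences in $L^\alpha$ gives $\|w_n-\psi\|_\alpha^\alpha\to1-\theta$. Weak convergence gives $Q(w_n)=Q(\psi)+Q(w_n-\psi)+o(1)$. Hence

$$\lambda\ge Q(\psi)+\lambda(1-\theta)^{2/\alpha}\ge\lambda\big(\theta^{2/\alpha}+(1-\theta)^{2/\alpha}\big).$$

As $\lambda<0$ and $2/\alpha>1$, this forces $\theta=1$ and $Q(\psi)=\lambda$. After multiplying $\psi$ by a positive constant, its Euler–Lagrange equation becomes

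$$Q(\psi,w)+\int wJ\psi\,dx=0,\qquad w\in H^p\cap L^\alpha, \tag{9}$$

where $Q(\cdot,\cdot)$ is the bilinear form of $Q$. Thus $T\psi=-J\psi$ in the sense of distributions. The right hand side is continuous, so $\psi\in C^{2p}$.

**Step 3: compact support.** Let $e(t)=\int_t^\infty(|\psi^{(p)}|^2+|\psi|^\alpha)dx$. In this step, norms are taken on $(t,\infty)$, and constants do not depend on $t$.

Since $\psi$ is bounded, $\|\psi\|_2^2\le Ce(t)$. Hence $\|\psi\|_\infty\le C\|\psi\|_{H^p}\le Ce(t)^{1/2}$. This improves the first bound to $\|\psi\|_2^2\le\|\psi\|_\infty^{2-\alpha}e(t)\le Ce(t)^{1+(2-\alpha)/2}$. By interpolation,

$$\|\psi\|_{H^{p-1}}\le C\|\psi\|_{H^p}^{1-1/p}\|\psi\|_2^{1/p}\le Ce(t)^{1/2+\varepsilon},\qquad\varepsilon=\frac{2-\alpha}{4p}.$$

For $0<h\le1$, take a smooth function $0\le\eta\le1$ which is $0$ on $(-\infty,t]$ and $1$ on $[t+h,\infty)$, with $|\eta^{(i)}|\le Ch^{-i}$ for $i\le p$. Insert $w=\eta\psi$ in (9). Apart from $\int\eta|\psi^{(p)}|^2$, every term of $Q(\psi,\eta\psi)$ contains a factor $\psi^{(i)}$ with $i<p$. Therefore

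$$e(t+h)\le Ch^{-p}\|\psi\|_{H^p}\|\psi\|_{H^{p-1}}\le C_0h^{-p}e(t)^{1+\varepsilon}.$$

Choose $t_0$ so large that $C_0e(t_0)^\varepsilon\le2^{-p/\varepsilon}$, and put $t_{n+1}=t_n+2^{-n}$. By induction, $e(t_n)\le2^{-np/\varepsilon}e(t_0)$, so $e(t_0+2)=0$. The same argument applies to $\psi(-x)$. □

*Proof of Theorem 4.* Let $d=1$ and apply Lemma 1 with $2p\ge k$. Put $\Psi(x)=\psi(x-L)+\psi(-x-L)$, with $L$ so large that $\phi$ and the two summands have disjoint supports. Set

$$f=\phi+\Psi,\qquad g=\phi-\Psi.$$

The operator $T$ commutes with translations and reflections, so $Jf=T\phi-T\Psi=Tg$ and $Jg=Tf$. Both kernels are symmetric, and hence

$$\kappa_f=f*Jf=f*Tg=Tf*g=Jg*g=\kappa_g .$$

Clearly $|f|=|g|$ and $g\ne\pm f$.

Two symmetric α-stable moving averages on $\mathbb R$ with $\alpha<2$ have the same law only if their kernels agree up to a sign and a shift, see Rosiński (1994). Here $f$ and $g$ have the same compact support, so the shift would be zero. Hence the laws differ.

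For $d>1$, multiply both kernels by a non-zero symmetric function $b\in C_c^\infty(\mathbb R^{d-1})$ of the remaining variables. Both covariation functions are multiplied by $\kappa_b$. On the first axis, the fields have the laws of $\|b\|_\alpha$ times the processes above, so they still differ. □

**Remark 3.** In one dimension, such a pair cannot be piecewise polynomial. For symmetric kernels,

$$2(\kappa_f-\kappa_g)=(f-g)*(u+v)+(u-v)*(f+g),$$

and $u\pm v$ has the sign of $f\pm g$. Suppose that $f-g$ and $f+g$ each keep a strict sign just to the right of the left endpoints $a$ and $b$ of their supports. Then both convolutions have the same strict sign just to the right of $a+b$, so $\kappa_f\ne\kappa_g$.

### 2.5. Consistency of the estimator

Karcher and Spodarev (2011) ask for a convenient estimator of $\kappa$ for skewed fields. The covariation is a derivative of the scale parameter raised to the power α (Samorodnitsky and Taqqu, 1994, Chapter 2.7), and this suggests the following one. With $f_h=f(\cdot+h)$, we have

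$$\log\big|\mathbb E\,e^{i(X(0)+sX(h))}\big|=-\|f+sf_h\|_\alpha^\alpha$$

for every $\beta$. Since $\mathbb E|X(h)|<\infty$, we may differentiate at $s=0$ and obtain

$$\kappa_f(h)=\frac1\alpha\operatorname{Im}\frac{\mathbb E\big(X(h)e^{iX(0)}\big)}{\mathbb E\,e^{iX(0)}}. \tag{10}$$

Define $\tilde\kappa_l(h)$ by replacing the two expectations with the means of $X(t+h)e^{iX(t)}$ and $e^{iX(t)}$ over $t\in\{1,\dots,l\}^d$. If the second mean is zero, set $\tilde\kappa_l(h)=0$. For a dense sequence $(h_j)$ in $\mathbb R^d$, put

$$\delta_l(g)=\sum_{j=1}^l2^{-j}\min\{1,|\kappa_g(h_j)-\tilde\kappa_l(h_j)|\}.$$

Given a set $\Theta\subset L^\alpha$, let $\tilde f_l$ be the first member of a fixed dense sequence in $\Theta$ with $\delta_l(\tilde f_l)\le\inf_\Theta\delta_l+1/l$. It depends on finitely many values of $X$.

**Theorem 5.** *Let α be known and $\beta\in[-1,1]$ be arbitrary. Let $\Theta$ be a compact subset of $L^\alpha$ which contains $f$ and contains no kernel other than $\pm f$ with covariation function $\kappa_f$. Then $\min_\pm\|\tilde f_l\pm f\|_\alpha\to0$ almost surely.*

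*Proof.* For fixed $h$, the field $(X(t),X(t+h))_{t\in\mathbb Z^d}$ is a shift-equivariant function of the restrictions of $M$ to the unit cubes. These are independent and identically distributed, so the field is ergodic. By the ergodic theorem and (10), almost surely $\tilde\kappa_l(h_j)\to\kappa_f(h_j)$ for all $j$. On this event, $\delta_l(f)\to0$ and hence $\delta_l(\tilde f_l)\to0$.

The map $g\mapsto\kappa_g$ is continuous from $L^\alpha$ to the bounded continuous functions. So every limit point $g\in\Theta$ of $(\tilde f_l)$ satisfies $\kappa_g=\kappa_f$, and therefore $g=\pm f$. Compactness of $\Theta$ completes the proof. □

The uniqueness hypothesis holds if $\Theta$ lies in one of the two classes of Theorem 1, if $\Theta$ consists of α-roots, or if $\Theta\subset\mathcal S_n$ and $f\notin\mathcal N$.

## 3. Practical issues and open problems

The estimator of Section 2.5 needs no cut-off parameter, no estimate of the skewness and no estimate of a bivariate stable spectral measure. For step kernels, the lags $h_j$ may run through $\mathbb Z^d$ instead, so lattice observations suffice. Theorem 3 serves the converse task of simulating a moving average with a prescribed covariation. For a bounded spectral density with compact support, every minimizing sequence of the convex functional (8) converges to the required kernel. For other densities, (6) bounds the error caused by truncating the spectrum.

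Several questions remain open. We have no rate of convergence in Theorem 5 and no analogue of (6) for causal kernels. Equation (5) suggests that such a bound must deteriorate as $\alpha\uparrow2$. Also, Theorem 1 compares two regular causal kernels. It does not exclude a competitor which is non-causal or violates (B).

The condition in Theorem 3(a) is necessary for the existence of an α-root. We do not know whether it is necessary for the existence of an arbitrary kernel with covariation function $\hat\mu$. A test case is the Bessel function $J_0(|h|)$ in the plane for $4/3\le\alpha<2$.

Finally, the construction in Theorem 4 uses a kernel which changes sign. We do not know whether the covariation distinguishes all non-negative symmetric kernels with compact support.
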